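\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rn}{\mathfrak{R}_n}

\title{The Ridge Sign-Switch Theorem:\\ A Short Proof, a Counterexample, and the Exact Scope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A positive slope of the ridge risk at a baseline penalty suggests that the penalty should be lowered. The sign-switch theorem of Kim and Oh draws two conclusions from such a slope: a small negative adjustment reduces the risk, and some globally optimal adjustment is negative. We prove the first, in full generality, from one resolvent identity. The second is false already in dimension two, so the theorem cannot be proved as stated. The same identity gives a short proof of a corrected theorem and determines exactly the covariance matrices for which the original statement always holds. These include every matrix of condition number at most $4$, and no larger constant works in all dimensions.
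\end{abstract}

\section{Introduction}
\label{sec:introduction}

The risk of ridge regression is commonly pictured as a curve with a single valley. On such a curve, the slope at any penalty tells us on which side the best penalty lies. The actual risk, however, is a sum over eigendirections, and each direction responds to the penalty on the scale of its own eigenvalue. When these scales are far apart, the sum can have a second, deeper valley.

This distinction matters for the main result of Kim and Oh~\citep[Theorem~16]{kim2025ridge}, their sign-switch theorem. They adjust a baseline penalty $\tau_0>0$ by an amount $\lambda$ and assume that the risk has positive derivative at $\lambda=0$. The theorem has a \emph{local clause}, that some negative $\lambda$ improves on the baseline, and a \emph{global clause}, that some minimizer over the whole feasible range is negative. Their proof passes from the first to the second without examining positive adjustments.

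Our aim is a simpler proof of this theorem. That aim cannot be met at the stated strength, because \textbf{the global clause is false}. We prove the local clause with no added assumption, and we prove the entire statement for every covariance matrix for which it is valid. No proof below invokes a result from~\citep{kim2025ridge} or any other paper.

The results are the following.
\begin{itemize}
\item \textbf{A direct proof of the local clause.} We differentiate the estimator before taking expectations. This replaces the coordinate expansion, the closed-form risk, and the separate differentiation of bias and variance by a single display (Proposition~\ref{prop:slope}, Theorem~\ref{thm:local}).

\item \textbf{A counterexample to the global clause.} In a two-dimensional example that can be checked by hand, the hypothesis holds and every optimal adjustment is positive (Proposition~\ref{prop:counter}).

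\item \textbf{The exact scope of the original statement.} It holds for all signals, noise levels, and baselines precisely when one explicit function of the spectrum is nonincreasing. This yields the sharp condition-number threshold $4$ (Theorem~\ref{thm:global}, Corollary~\ref{cor:four}).

\item \textbf{A replacement condition for arbitrary spectra.} Enough shrinkage bias at the baseline forces a negative optimum, whatever the condition number (Proposition~\ref{prop:bias}).
\end{itemize}

\section{Related Work}
\label{sec:related}

\subsection{Derivative Arguments and the Sign of the Penalty}

Deducing an improvement from the sign of a risk derivative goes back to Hoerl and Kennard~\citep{hoerl1970ridge}, who showed that a small positive penalty improves on least squares. Theobald~\citep{theobald1974} extended their conclusion to weighted quadratic losses. In high-dimensional random design the optimal penalty itself can be zero or negative, and its sign has been related to the alignment of signal and covariance~\citep{kobak2020,wu2020,richards2021,patil2024}. Kim and Oh~\citep{kim2025ridge} pose the sign question relative to a positive baseline. The model, the hypothesis, and the local clause studied here are theirs, and theirs is the only earlier proof of that formulation known to us.

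\subsection{Multiple Minima along the Ridge Path}

It is known that ridge tuning curves can have several local minima. Stephenson et al.~\citep{stephenson2021} show this for leave-one-out cross-validation, and prove quasiconvexity for nearly flat spectra under further assumptions. The closest work is that of Timmermans and Alvarez~\citep{timmermans2026}, whose fixed-design risk agrees with ours up to normalization and an additive constant. They write stationarity as a fixed-point equation for a ratio of spectral sums, prove contraction at small noise, and give a numerical example with a non-global optimum. We add an exact counterexample to the sign-switch statement, the spectral characterization, and the constant $4$, for which we know no earlier source. Our device of dividing a derivative by a positive weight to make it monotone is standard in single-crossing arguments; see, for example, Quah and Strulovici~\citep{quah2012}.

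\section{Theory}
\label{sec:theory}

\subsection{Problem Setup}

Let the features $\phi(X)\in\mathbb{R}^m$ and the response $Y$ have finite second moments, and assume $\Sigma=\E[\phi(X)\phi(X)^\top]\succ0$. Let $\beta^\dagger$ be the population least-squares coefficient. Its residual is orthogonal to $\phi(X)$, so by Pythagoras the excess prediction risk of a coefficient $b$ is $(b-\beta^\dagger)^\top\Sigma(b-\beta^\dagger)$. Write $\mu_1\ge\dots\ge\mu_m>0$ for the eigenvalues of $\Sigma$, choose corresponding orthonormal eigenvectors $u_j$, and put $\alpha_j=u_j^\top\beta^\dagger$.

Set $s=\sigma^2/n\ge0$, and let $\xi$ be a random vector with mean zero and covariance $s\Sigma$. For a net penalty $\eta>-\mu_m$, the surrogate estimator of~\citep{kim2025ridge} and its risk are
\[
b_\eta=(\Sigma+\eta I)^{-1}(\Sigma\beta^\dagger+\xi),
\qquad
r(\eta)=\E\bigl[(b_\eta-\beta^\dagger)^\top\Sigma(b_\eta-\beta^\dagger)\bigr].
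\]
Given a baseline $\tau_0>0$, an adjustment $\lambda$ is \emph{feasible} if $\lambda>-\tau_0-\mu_m$. Its risk is $\Rn(\lambda;\tau_0)=r(\tau_0+\lambda)$. An \emph{oracle adjustment} is a minimizer of $\Rn(\,\cdot\,;\tau_0)$ over all feasible $\lambda$.

The hypothesis of the sign-switch theorem is
\begin{equation}
r'(\tau_0)>0,
\qquad\text{equivalently}\qquad
\tau_0\sum_{j=1}^m\frac{\mu_j^2\alpha_j^2}{(\mu_j+\tau_0)^3}
>s\sum_{j=1}^m\frac{\mu_j^2}{(\mu_j+\tau_0)^3},
\tag{H}\label{eq:H}
\end{equation}
and the two asserted conclusions are
\begin{gather}
\Rn(-\delta;\tau_0)<\Rn(0;\tau_0)\quad\text{for some }\delta\in(0,\tau_0),
\tag{Loc}\label{eq:loc}\\
\text{some oracle adjustment is negative.}
\tag{Glob}\label{eq:glob}
\end{gather}

\subsection{Local Sign-Switch}

We start with the slope of the risk. The formula is known in coordinate form~\citep{kim2025ridge,timmermans2026}; the simplification lies in its derivation.

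\begin{proposition}[Slope identity]
\label{prop:slope}
For $\eta>-\mu_m$ and $T=(\Sigma+\eta I)^{-1}$,
\begin{equation}
\tfrac12 r'(\eta)=\eta\,\beta^{\dagger\top}\Sigma^2T^3\beta^\dagger-s\tr(\Sigma^2T^3).
\label{eq:slope}
\end{equation}
In particular, the two forms of \eqref{eq:H} are equivalent. Moreover, $r'\le0$ on $(-\mu_m,0]$, with strict inequality if $s>0$.
\end{proposition}

\begin{theorem}[Local sign-switch]
\label{thm:local}
Assume \eqref{eq:H}. Then:
\begin{enumerate}
\item[(i)] \eqref{eq:loc} holds.
\item[(ii)] The risk attains its minimum over the feasible $\lambda\le0$, and every such minimizer is negative. If $s>0$, every such minimizer lies in $(-\tau_0,0)$.
\end{enumerate}
\end{theorem}

The minimizers in (ii) are local minimizers of the unrestricted problem. The original theorem is therefore true in full generality if its global minimizer is replaced by a local one. Both proofs are in Appendix~\ref{app:local}.

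\subsection{Failure of the Global Clause}

Theorem~\ref{thm:local} leaves open whether a large positive adjustment does better still. It can.

\begin{proposition}[Counterexample]
\label{prop:counter}
Let
\[
\Sigma=\operatorname{diag}(27,1),\qquad \beta^\dagger=(0,1)^\top,\qquad s=1,\qquad\tau_0=2.
\]
Then \eqref{eq:H} holds, oracle adjustments exist, and all of them are positive. Furthermore, among two-dimensional problems satisfying \eqref{eq:H}, the ratio of the best risk over $\lambda\le0$ to the best risk over all feasible $\lambda$ is unbounded.
\end{proposition}

Here the strong direction contains only noise. A penalty near the baseline barely affects that noise, while a much larger penalty removes most of it. The choice $s=1$ is a normalization, since multiplying $\beta^\dagger$ and $\sigma$ by $c>0$ multiplies $r$ by $c^2$.

The example also refutes the last conclusion of the weak-spectrum corollary~\citep[Corollary~18]{kim2025ridge}. All of the signal lies in the weak direction, and with that corollary's parameters set to $\kappa=c_0=1$, its hypothesis is exactly \eqref{eq:H}. Appendix~\ref{app:counter} contains the verification of Proposition~\ref{prop:counter}.

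\subsection{Global Sign-Switch Theorem}

To identify what is missing, define for $\eta>0$
\[
q_j(\eta)=\frac{\mu_m+\eta}{\mu_j+\eta},
\qquad
G(\eta)=\frac1\eta\sum_{j=1}^m\mu_j^2\,q_j(\eta)^3 .
\]
The function $G$ depends only on the spectrum. Up to a constant factor, it is the rate at which the total variance falls, divided by the rate at which bias grows in the weakest direction.

\begin{theorem}[Global sign-switch and its exact scope]
\label{thm:global}
Fix $\Sigma\succ0$.
\begin{enumerate}
\item[(i)] If \eqref{eq:H} holds and $G(\eta)\le G(\tau_0)$ for all $\eta\ge\tau_0$, then oracle adjustments exist and all of them are negative.
\item[(ii)] The implication \eqref{eq:H} $\Rightarrow$ \eqref{eq:glob} holds for all $\beta^\dagger\in\mathbb{R}^m$, $s\ge0$, and $\tau_0>0$ if and only if $G$ is nonincreasing on $(0,\infty)$.
\end{enumerate}
\end{theorem}

By (ii), no weaker assumption on the covariance alone can restore the original theorem. Two sufficient conditions can be read from the extreme eigenvalues.

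\begin{corollary}[Sharp condition-number threshold]
\label{cor:four}
If $\mu_1\le4\mu_m$ or $\tau_0\ge2\mu_1$, then \eqref{eq:H} implies both \eqref{eq:loc} and \eqref{eq:glob}. For every $K>4$, there is a problem with $\mu_1/\mu_m=K$ in which \eqref{eq:H} holds and \eqref{eq:glob} fails.
\end{corollary}

Both results are proved in Appendix~\ref{app:global}.

\subsection{A Sufficient Condition for Arbitrary Spectra}

Widely spread spectra are the motivating case in~\citep{kim2025ridge}. For these, one can use the size of the baseline bias in place of the slope. Put
\[
B(\eta)=\sum_{j=1}^m\mu_j\alpha_j^2\Bigl(\frac{\eta}{\mu_j+\eta}\Bigr)^2 .
\]

\begin{proposition}[Sign-switch under large baseline bias]
\label{prop:bias}
If $s>0$ and $B(\tau_0)\ge sm$, then oracle adjustments exist and all lie in $(-\tau_0,0)$. In particular, \eqref{eq:loc} and \eqref{eq:glob} hold.
\end{proposition}

Every term of $B$ is nonnegative, so it suffices that the weak directions alone contribute $sm$. This preserves the qualitative message of Kim and Oh: enough weak-direction signal, relative to the noise, makes a negative adjustment optimal. The proof is in Appendix~\ref{app:bias}.

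\section{Numerical Illustration}

\paragraph{Setup.}
Table~\ref{tab:risk} evaluates the explicit risk~\eqref{eq:family} for the example of Proposition~\ref{prop:counter}. No simulation is involved, and no proof depends on these rounded values.

\paragraph{Results.}
The adjustment $\lambda=-0.5$ improves slightly on the baseline, consistent with Theorem~\ref{thm:local}. To the right of the baseline, the risk first rises and then falls well below that value.

\begin{table}[ht]
\centering
\caption{Risk in the two-dimensional counterexample.}
\label{tab:risk}
\begin{tabular}{lrrrrrr}
\toprule
$\lambda$ & $-2$ & $-0.5$ & $0$ & $3$ & $25$ & $781$\\
\midrule
$\Rn(\lambda;2)$ & 2.0000 & 1.4175 & 1.4224 & 1.4341 & 1.1811 & 0.9986\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

\subsection{What Is Simplified and What Is Corrected}

The argument in~\citep[Appendices~C.3--C.4]{kim2025ridge} expands the estimator and the noise in an eigenbasis, computes the risk, differentiates bias and variance separately, and recombines them. Appendix~\ref{app:local} obtains the slope without computing the risk. The final step, from a positive slope to a local improvement, is the same in both proofs. The original argument is already elementary, so this saving is modest.

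The substantial difference concerns the global clause. The original proof shows that $\lambda=0$ is not optimal, which does not determine on which side the optimum lies. The missing comparison with positive adjustments is supplied by the single inequality~\eqref{eq:persist}.

\subsection{Limitations and Future Work}

Like the original theorem, our results concern the surrogate with deterministic covariance. When $s>0$, Proposition~\ref{prop:slope} shows that the optimal net penalty in this model is positive, so a negative adjustment only reduces a positive penalty. Theorem~\ref{thm:global}(ii) describes guarantees that are uniform over signals, noise levels, and baselines. An individual problem can satisfy \eqref{eq:glob} even when $G$ is not monotone. The constant $4$ is sharp across dimensions, and we have not determined the best constant in each fixed dimension. The selection results in~\citep[Section~3.6]{kim2025ridge} do not use the global clause and are unaffected.

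\section{Conclusion}

A positive slope at the baseline always gives a local sign-switch, and one resolvent identity proves it. The global conclusion is false in general. It holds uniformly exactly when $G$ is nonincreasing, and in particular whenever the covariance has condition number at most $4$.

\appendix

\section{Slope Identity and Local Sign-Switch}
\label{app:local}

\begin{proof}[Proof of Proposition~\ref{prop:slope}]
The matrix $T$ is symmetric, commutes with $\Sigma$, and has derivative $-T^2$. Hence $b_\eta-\beta^\dagger=T(\xi-\eta\beta^\dagger)$ and $\partial_\eta b_\eta=-T^2(\Sigma\beta^\dagger+\xi)$. The loss is a quadratic polynomial in $\xi$ with coefficients smooth in $\eta$, so we may differentiate under the expectation:
\[
\tfrac12r'(\eta)
=\E\bigl[(\eta\beta^\dagger-\xi)^\top\Sigma T^3(\Sigma\beta^\dagger+\xi)\bigr]
=\eta\,\beta^{\dagger\top}\Sigma^2T^3\beta^\dagger-s\tr(\Sigma^2T^3).
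\]
The second equality uses $\E\xi=0$ and $\E\xi\xi^\top=s\Sigma$. The remaining claims hold because $\Sigma^2T^3$ has the positive eigenvalue $\mu_j^2/(\mu_j+\eta)^3$ on $u_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Since $r'(\tau_0)>0$, we have $r(\tau_0-\delta)<r(\tau_0)$ for all small $\delta>0$, which is (i). Since $r$ is nonincreasing on $(-\mu_m,0]$, its minimum on the compact interval $[0,\tau_0]$ is also its minimum on $(-\mu_m,\tau_0]$. By (i), $\tau_0$ is not a minimizer. If $s>0$, no $\eta\le0$ is a minimizer either, because $r'(\eta)<0$.
\end{proof}

\section{The Counterexample}
\label{app:counter}

We first record two facts. Taking the second moment of $b_\eta-\beta^\dagger=T(\xi-\eta\beta^\dagger)$ gives the usual formula
\begin{equation}
r(\eta)=\eta^2\beta^{\dagger\top}\Sigma T^2\beta^\dagger+s\tr(\Sigma^2T^2)
=B(\eta)+s\sum_{j=1}^m\Bigl(\frac{\mu_j}{\mu_j+\eta}\Bigr)^2.
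\label{eq:risk}
\end{equation}
Also, oracle adjustments exist whenever \eqref{eq:H} holds. Indeed, \eqref{eq:H} forces $\beta^\dagger\ne0$, so \eqref{eq:slope} gives $\eta^2r'(\eta)\to2\|\Sigma\beta^\dagger\|_2^2>0$ as $\eta\to\infty$. Thus the continuous function $r$ is nonincreasing up to $0$ and eventually increasing, and it attains its minimum.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
For $a>0$, take
\[
\tau_0=2/a,\qquad K=(1+\tau_0)^3,\qquad \Sigma=\operatorname{diag}(K,1),\qquad\beta^\dagger=(0,\sqrt a)^\top,\qquad s=1.
\]
Then
\begin{equation}
r(\eta)=\Bigl(\frac{K}{K+\eta}\Bigr)^2+\frac{1+a\eta^2}{(1+\eta)^2},
\qquad
\tfrac12r'(\tau_0)=\frac1K-\frac{K^2}{(K+\tau_0)^3}>0,
\label{eq:family}
\end{equation}
so \eqref{eq:H} holds and oracle adjustments exist.

The stated example is $a=1$, for which $\tau_0=2$ and $K=27$. Since $2(1+\eta^2)\ge(1+\eta)^2$, every $\eta\in(-1,2]$ satisfies
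\[
r(\eta)\ \ge\ \Bigl(\frac{27}{29}\Bigr)^2+\frac12\ >\ \frac54\ >\ \frac14+\frac{730}{784}\ =\ r(27).
\]
Thus $\lambda=25$ is strictly better than every feasible $\lambda\le0$.

For general $a$, we have $\tau_0<K$, so $r>1/4$ on $(-1,\tau_0]$. On the other hand, $r(\eta)\to a$ as $\eta\to\infty$. The ratio in the statement is therefore at least $1/(4a)$, which is unbounded as $a\downarrow0$.
\end{proof}

\section{Global Sign-Switch and Sufficient Conditions}
\label{app:global}

\subsection{Persistence of a positive slope}

\begin{proof}[Proof of Theorem~\ref{thm:global}(i)]
For $\eta>0$, identity~\eqref{eq:slope} reads
\begin{equation}
\frac{(\mu_m+\eta)^3}{2\eta}\,r'(\eta)=F(\eta)-sG(\eta),
\qquad
F(\eta):=\sum_{j=1}^m\mu_j^2\alpha_j^2\,q_j(\eta)^3 .
\label{eq:normalized}
\end{equation}
Each $q_j$ is positive and nondecreasing because $\mu_j\ge\mu_m$, so $F$ is nondecreasing. For $\eta\ge\tau_0$, it follows that
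\begin{equation}
F(\eta)-sG(\eta)\ \ge\ F(\tau_0)-sG(\tau_0)\ >\ 0 .
\label{eq:persist}
\end{equation}
Hence $r$ is strictly increasing on $[\tau_0,\infty)$, and the oracle adjustments are exactly the minimizers in Theorem~\ref{thm:local}(ii).
\end{proof}

\subsection{Necessity of the spectral condition}

\begin{proof}[Proof of Theorem~\ref{thm:global}(ii)]
Sufficiency follows from part (i). Conversely, suppose $G(p)<G(t)$ for some $0<p<t$. Since $G(\eta)\ge\mu_m^2/\eta\to\infty$ as $\eta\downarrow0$, the function $G$ attains its minimum over $(0,t]$. Choose the baseline $\tau_0$ to be a minimizer. Then $G(\tau_0)<G(t)$, and in particular $\tau_0<t$.

Take $\beta^\dagger=u_m/\mu_m$, so that $F\equiv1$, and first let $s=s_0:=1/G(\tau_0)$. By \eqref{eq:normalized}, $r'\le0$ on $(0,t]$ and $r'(t)<0$. Therefore
\begin{equation}
r(t)<\min_{0\le\eta\le\tau_0}r(\eta).
\label{eq:gap}
\end{equation}
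By \eqref{eq:risk}, replacing $s_0$ by $s$ changes $r$ by at most $m|s-s_0|$, uniformly on $[0,\infty)$. We can thus fix $s\in(0,s_0)$ for which \eqref{eq:gap} still holds.

For this $s$ we have $1-sG(\tau_0)>0$, which is \eqref{eq:H}. But $r$ is nonincreasing on $(-\mu_m,0]$, so \eqref{eq:gap} shows that no $\eta\le\tau_0$ is a global minimizer. Hence \eqref{eq:glob} fails.
\end{proof}

\subsection{The constant four}

\begin{proof}[Proof of Corollary~\ref{cor:four}]
The $j$th summand $\mu_j^2q_j(\eta)^3/\eta$ of $G$ has logarithmic derivative
\[
\ell_j(\eta)=\frac3{\mu_m+\eta}-\frac3{\mu_j+\eta}-\frac1\eta .
\]
If $\mu_1\le4\mu_m$, then for every $\eta>0$,
\[
\ell_j(\eta)\le\frac3{\mu_m+\eta}-\frac3{4\mu_m+\eta}-\frac1\eta
=-\frac{(\eta-2\mu_m)^2}{\eta(\mu_m+\eta)(4\mu_m+\eta)}\le0 .
\]
If instead $\eta\ge\tau_0\ge2\mu_1$, then $\mu_j+\eta\le3\eta/2$, so $\ell_j(\eta)<3/\eta-2/\eta-1/\eta=0$. In both cases $G$ is nonincreasing on $[\tau_0,\infty)$, and Theorems~\ref{thm:local} and~\ref{thm:global}(i) apply.

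For $K>4$, take $\Sigma=\operatorname{diag}(K,\dots,K,1)$ in dimension $m$. Each of the first $m-1$ summands of $G$ has $\ell_j(2)=\frac12-\frac3{K+2}>0$. Their common derivative at $2$ is therefore a number $c_K>0$ independent of $m$. The last summand is $1/\eta$. Hence $G'(2)=(m-1)c_K-\frac14>0$ for large $m$, and Theorem~\ref{thm:global}(ii) supplies the required problem.
\end{proof}

\subsection{Large baseline bias}
\label{app:bias}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
The function $B$ is nondecreasing on $[0,\infty)$. By \eqref{eq:risk}, every $\eta\ge\tau_0$ satisfies
\[
r(\eta)>B(\eta)\ge B(\tau_0)\ge sm=r(0).
\]
Also $r'<0$ on $(-\mu_m,0]$. The minimum of $r$ on $[0,\tau_0]$ is therefore global, and every global minimizer lies in $(0,\tau_0)$. Subtracting $\tau_0$ gives the claim.
\end{proof}

\end{document}
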